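# Stragglers and the Exponent 2/5: Near-Optimal Deterministic Second-Order Training of Lipschitz Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid federated learning compensates the stale gradients of stragglers with a Taylor term built from outer products. We study how many round trips to the stragglers such information requires. We consider linear models of norm at most $B$, features of norm at most one, and convex 1-Lipschitz losses.

We give a deterministic algorithm that reaches error $\varepsilon$ in $\tilde O((B/\varepsilon)^{2/5})$ round trips. Each round trip returns one weighted sum of features and one weighted sum of their outer products. The count does not depend on the dimension, the sample size or the data heterogeneity. The best earlier dimension-free exponent known to us is $2/3$.

We also prove a lower bound that matches up to logarithms. It holds in high dimension for deterministic protocols that broadcast at most quadratically many vectors in the number of round trips, and that weight samples by their predictions and leverage-type scores. In this model, binary logistic regression with $\varepsilon\le10^{-4}$ has complexity $\tilde\Theta(\min\{(B/\varepsilon)^{2/5},B^{2/3}\})$.

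## 1 Introduction

In federated learning (FL), slow devices may hold data that no other device has. The server then cannot ignore them, and each exchange with them is expensive. Li, Qu, Tang and Lu [1] proposed Hybrid Federated Learning (HFL) for this situation. Fast devices form a synchronous kernel, and the stale gradient of a straggler is corrected by a Taylor term in which an outer product replaces the Hessian. This correction goes back to Zheng et al. [2].

The proposal raises a quantitative question: how many exchanges with the stragglers can outer products save? For general convex functions, black-box lower bounds limit what curvature can do [3, 4]. However, outer products describe curvature most directly for linear models, such as the logistic models tested in [1], and black-box bounds need not apply to these.

For linear models, the best dimension-free method we know is ball acceleration [4]. It uses $\tilde O(B^{2/3})$ weighted outer-product matrices for logistic regression, and $\tilde O((B/\varepsilon)^{2/3})$ for a smoothed Lipschitz loss. Its exponent is optimal for ball oracles.

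This paper shows that the right exponent for Lipschitz linear models is $2/5$. Our algorithm, Reweighted Delay Compensation (RDC), lets each straggler keep multipliers for its samples and use them to reweight the outer products. The contributions are as follows, under the normalization of Section 4.1.

- RDC needs $\tilde O((B/\varepsilon)^{2/5})$ round trips for every convex Lipschitz loss of a linear prediction. This covers support vector machines, and logistic, $\ell_1$ and quantile regression. It extends to softmax cross-entropy with $C$ classes at an extra factor $\tilde O(C^{2/5})$.
- For scalar predictions, no deterministic second-order protocol (Definition 1) with the stated broadcast budget does better in high dimension, up to logarithms. For binary logistic regression we determine the complexity at all accuracies $\varepsilon\le10^{-4}$.
- Without the matrices, such protocols need the exponent $2/3$. Outer products therefore give a polynomial saving.

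**Paper organization.** Section 2 gives the model, Section 3 the algorithm, and Section 4 the theorems. The supplementary material contains related work (A), the upper-bound proofs (B) and the lower-bound proof (C).

## 2 Background

### 2.1 FL Objective

We minimize, over $\mathcal W=\{w\in\mathbb R^d:\|w\|\le B\}$,
$$F(w)=h(w)+\sum_i p_i\,\ell_i(\langle a_i,w\rangle),\qquad p_i\ge0,\quad \sum_ip_i\le1. \tag{1}$$
The sum runs over the samples of all stragglers. The function $h$ collects the loss of the synchronous kernel and any regularizer, and the server may use it freely. We write $w^\star$ for a minimizer and $F^\star=F(w^\star)$. In *logistic regression*, $\ell_i(u)=\log(1+e^{-u})$ and $a_i$ is the feature vector multiplied by its label.

The cost of a protocol is its number of *round trips* to the stragglers. In one round trip of RDC, the server broadcasts one vector and receives
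$$\sum_ip_i\,\alpha_i\,a_i\qquad\text{and}\qquad\sum_ip_i\,\kappa_i\,a_ia_i^\top, \tag{2}$$
where the scalars $\alpha_i,\kappa_i$ are computed locally. The gradient of one sample is a multiple of $a_i$. For the logistic loss, the matrix in (2) is thus a reweighted sum of per-sample gradient outer products.

### 2.2 Design Motivation

The following informal count explains the exponent. Take $B=1$ and a target error $g$.

Over $N$ proximal-point steps, the squared movements of the model sum to $O(1)$. A typical step therefore has length $N^{-1/2}$. One matrix suffices for a step if the curvature stays nearly constant over that distance.

The usual multiplier method smooths each kink of the loss over a width $Ng$. Setting $Ng=N^{-1/2}$ gives $N=g^{-2/3}$.

RDC adds a term that keeps the curvature nearly constant over the larger width $N^2g$. This term penalizes large residuals only linearly, and a barrier on the multipliers pays for it. Setting $N^2g=N^{-1/2}$ gives $N=g^{-2/5}$.

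## 3 Reweighted Delay Compensation

### 3.1 Outline

Replace $w$ by $w/B$ and $F$ by $F/B$. Then $\mathcal W$ is the unit ball and the target error is $\delta=\varepsilon/B$.

Each straggler interpolates $\ell_i$ linearly on a grid in $[-1,1]$ of spacing at most $\delta$. This raises the loss by at most $\delta/2$. The interpolant has the form
$$\text{const}+\beta_iu+\sum_kq_{ik}|u-y_k|,\qquad |\beta_i|\le1,\quad q_{ik}\ge0,\quad\sum_kq_{ik}\le1.$$
One round trip moves the linear terms into $h$. It remains to minimize, to accuracy $\delta/2$,
$$F(w)=h(w)+\mathbb E|r(w)|,\qquad r(w)=\langle a_i,w\rangle-y_k. \tag{3}$$
Here $\mathbb E$ is the sum over the *residuals* $(i,k)$ with weights $p_iq_{ik}$, whose total is at most one. We omit the indices $(i,k)$ from now on. On $\mathcal W$ we have $|r|\le2$.

RDC runs in stages $g=1,\frac12,\frac14,\dots$. Between stages, the server keeps a model $x$, and each residual keeps a multiplier $\sigma_0=\tanh\theta_0$. With $\Lambda=\log(10/\delta)$, stage $g$ uses
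$$N=\Big\lceil\Big(\frac{\Lambda^2}{g}\Big)^{2/5}\Big\rceil,\quad \mu=Ng,\quad m=\frac{N^2g}{32\Lambda},\quad\rho=\frac m{16\Lambda},\quad\Gamma=\frac{Ng\cosh^2\theta_0}{4\Lambda}. \tag{4}$$
Only $\Gamma$ depends on the residual. A stage has $N$ proximal steps and starts from $w_0=0$. We write $r_t=r(w_t)$ for $t\ge1$, and set $r_0=0$ by convention.

### 3.2 The Proximal Step

**Multiplier response.** At step $t$, let $\vartheta_t(r)$ be the unique solution $\theta$ of
$$\Gamma(\theta-\theta_{t-1})+g\sinh2\theta=r. \tag{5}$$
This is an entropic proximal update of $\sigma=\tanh\theta$ with the barrier $-g\log(1-\sigma^2)$.

**Curvature stabilizer.** Let $\psi(r)=\frac{m^2}{\Gamma}\log\cosh\frac rm$. Define $\varphi_t$, up to a constant, and $S_t$ by
$$\varphi_t'(r)=\tanh\vartheta_t(r)+\psi'(r)-\psi'(r_{t-1}),\qquad S_t(w)=\mathbb E\,\varphi_t(r(w))+\frac\mu2\|w-w_{t-1}\|^2. \tag{6}$$
One round trip of the form (2) gives $\nabla S_t(w)$ and $\nabla^2S_t(w)$. The server accepts $w$ as $w_t$ once
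$$\operatorname{gap}(w):=\max_{v\in\mathcal W}\big\{\langle\nabla S_t(w),w-v\rangle+h(w)-h(v)\big\}\le\xi, \tag{7}$$
where $\xi=g/2$.

**Compensated step.** Between round trips, the server combines the kernel's loss with a Taylor model of the stragglers' part. It moves from $w$ to a minimizer of
$$\langle\nabla S_t(w),v-w\rangle+\tfrac32(v-w)^\top\nabla^2S_t(w)(v-w)+h(v) \tag{8}$$
over $v\in\mathcal W$ with $\|v-w\|\le\rho$ and $\|v-w_{t-1}\|\le R$.

The procedure SOLVE starts at $w_{t-1}$. For $R=\rho,2\rho,4\rho,\dots$ it takes $\lceil18\Xi R/\rho\rceil$ such steps, and it stops as soon as (7) holds. The logarithmic factor $\Xi$ is given in Lemma 3.

### 3.3 Algorithm Description

> **Algorithm 1 (RDC, straggler side).** Initially $\theta_0=0$ for every residual.
> 1. On receiving $w$, return the local parts of $\mathbb E\,\varphi_t'(r(w))\,a$ and $\mathbb E\,\varphi_t''(r(w))\,aa^\top$.
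> 2. When $w_t$ is accepted, store $r_t$, $\theta_t=\vartheta_t(r_t)$ and $\sigma_t=\tanh\theta_t$.
> 3. At the end of a stage, replace $\sigma_0$ by $\sigma^+=\frac1N\sum_{t=1}^N\sigma_t$.

> **Algorithm 2 (RDC, server side).** Initially $x=0$ and $g=1$. While $24g>\delta$:
> 1. For $t=1,\dots,N$, compute $w_t$ with SOLVE.
> 2. Let $\bar w=\frac1N\sum_{t=1}^Nw_t$. Replace $x$ by $x^+=(4\bar w+x)/5$ and $g$ by $g/2$.
>
> Return $x$, scaled back by $B$.

Notices of acceptance and of the end of a stage travel with the next broadcast.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Bounded features).** $\|a_i\|\le1$ for all $i$.

**Assumption 2 (Lipschitz losses).** The functions $h$ and $\ell_i$ are convex and 1-Lipschitz.

We assume no similarity between devices. Arithmetic is exact, and computation between round trips is not charged.

A lower bound must restrict the replies, since a straggler that uploads its data finishes in one round trip. We use the following model.

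**Definition 1 (Second-order protocol).** In each round trip, the server broadcasts vectors and names any number of weight functions $\omega$. For each of them it receives
$$\sum_i p_i\omega_i,\qquad\sum_i p_i\omega_ia_i,\qquad\sum_i p_i\omega_ia_ia_i^\top .$$
The weight $\omega_i$ is an arbitrary function of:

- the loss $\ell_i$ and the norm $\|a_i\|$;
- the inner products of $a_i$ with the vectors broadcast so far;
- quadratic forms $a_i^\top Ma_i$, where $M$ is built from $I$ and the matrices of earlier round trips by linear combinations, products and inverses.

A *first-order protocol* receives no matrices.

The definition covers RDC, Newton's method, iteratively reweighted least squares, and reweighting by leverage scores.

### 4.2 Optimization Analysis

**Theorem 1 (Lipschitz losses).** *Under Assumptions 1–2 and for $0<\varepsilon\le B/2$, RDC returns $x\in\mathcal W$ with $F(x)-F^\star\le\varepsilon$ after*
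$$O\big((B/\varepsilon)^{2/5}\log^{9/5}(B/\varepsilon)\big)$$
*round trips. The constant is absolute.*

**Corollary 1 (Softmax cross-entropy).** *Let $w=(w^1,\dots,w^C)$ with $\|w\|\le B$ and $C\ge2$. Let the loss of a sample with label $y$ be $\log\sum_je^{\langle w^j,a\rangle}-\langle w^y,a\rangle$. Suppose $\|a\|\le1$, $h$ is convex and 1-Lipschitz, and $0<\varepsilon\le B/2$. Then $O((CB/\varepsilon)^{2/5}\log^{9/5}(CB/\varepsilon))$ round trips suffice, each returning a vector and a matrix in dimension $Cd$.*

**Theorem 2 (Logistic regression at high accuracy).** *For logistic regression under Assumptions 1–2, with $B\ge1$ and $0<\varepsilon\le1/2$, $O(B^{2/3}\log^2(B/\varepsilon))$ round trips of the form (2) suffice.*

The exponent in Theorem 2 is due to Carmon et al. [4]. We include a short proof because we need it with a constraint and a composite term.

**Theorem 3 (Lower bound).** *Let $0<\varepsilon\le10^{-4}$, and let $T\ge1$ be an integer.*

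*(a) Suppose $T\le\frac1{130}\min\{(B/\varepsilon)^{2/5},(B/\log\frac1\varepsilon)^{2/3}\}$. Then there is a dimension $d$ with the following property. Every deterministic second-order protocol with $T$ round trips and at most $T^2$ broadcast vectors in total has error greater than $\varepsilon$ on some logistic regression instance in $\mathbb R^d$ with $h=0$ and unit-norm features.*

*(b) For first-order protocols, the same holds whenever $T\le\frac1{130}(B/\log\frac1\varepsilon)^{2/3}$.*

**Corollary 2 (Complexity).** *Consider deterministic protocols in high dimension, with the broadcast budget of Theorem 3. Up to factors polylogarithmic in $B/\varepsilon$:*

1. *For the class of Assumptions 1–2 and $\varepsilon\le B/2$, second-order protocols have complexity $(B/\varepsilon)^{2/5}$. First-order protocols need at least $(B/\varepsilon)^{2/3}$ round trips.*
2. *For logistic regression with $B\ge1$ and $\varepsilon\le10^{-4}$, second-order protocols have complexity $\min\{(B/\varepsilon)^{2/5},B^{2/3}\}$.*

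**Discussion.** For logistic regression, RDC improves on ball acceleration when $\varepsilon\gg B^{-2/3}$. At constant accuracy the count drops from $B^{2/3}$ to $B^{2/5}$. Below that threshold, Theorem 3 shows that the rate of ball acceleration is already attained by the hardest logistic instances.

If a round trip takes at most $\tau$ kernel rounds, the total wait for stragglers is at most $\tau$ times these counts. Fast devices whose losses have the form (1) can simply join the round trips. The server can then solve (8) without contacting any device.

## 5 Conclusion

For Lipschitz linear models, reweighted outer products lower the exponent of the round-trip count from $2/3$ to $2/5$. This is optimal in the deterministic model of Theorem 3. The price is one $d\times d$ matrix per round trip. The lower bound does not cover randomized protocols or higher-order tensors, and we make no claim about non-convex models.

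# Supplementary Material

## A Related Work

**Delay compensation.** Taylor correction with outer products was introduced in [2] and applied to stragglers in [1]. We use their choice of information, but not their convergence analyses.

**Second-order methods for linear models.** Hessian stability, and the trust-region analysis in Lemma 3, come from Karimireddy, Stich and Jaggi [5]. Carmon et al. [4] accelerated such methods to the exponent $2/3$. Interior-point methods need $\tilde O(\sqrt d)$ iterations [6], which is better in low dimension. Recent work on hard-margin classification also builds on ball acceleration [7]. It concerns the worst sample rather than the average loss, and we do not improve on it.

**Multiplier methods.** Our outer loop is a proximal method of multipliers [8] with Bregman distances [9]. The level $g$ plays the role of the barrier parameter in interior-point methods. To our knowledge, the stabilizer, its coupling to the multipliers in (4), and the resulting rate are new.

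**Lower bounds.** We use the resisting oracle of Nemirovski and Yudin [10]. First-order lower bounds are known for logistic regression [11] and for matrix games [12]. Theorem 3(b) is in the spirit of [12] and is included for comparison. The new element in Theorem 3(a) is a set of rare samples that hides a chain of constraints from weighted second moments.

## B Convergence Analysis of RDC

### B.1 Three Lemmas

Lemmas 1 and 2 concern problem (3) and a stage $g>\delta/24$. The choice of $\Lambda$ gives $\Lambda\ge1$ and $g\sinh2\Lambda\ge2$.

**Lemma 1 (Stable curvature).** *Suppose $|\theta_{t-1}|\le\Lambda$ and $|r|,|r'|\le g\sinh2\Lambda$. Then $|\vartheta_t(r)|\le\Lambda$ and $0<\varphi_t''(r)\le2/\Gamma$. If also $|r-r'|\le\rho$, then $\varphi_t''(r')\le3\varphi_t''(r)$.*

*Proof.* Write $\vartheta=\vartheta_t(r)$. If $\vartheta>\Lambda$, the left side of (5) exceeds $g\sinh2\Lambda\ge r$, which is impossible. The case $\vartheta<-\Lambda$ is symmetric.

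Put $Z=\Gamma+2g\cosh2\vartheta$, so that $d\vartheta/dr=1/Z$. Then
$$\varphi_t''(r)=\kappa(r)+\frac{\operatorname{sech}^2(r/m)}{\Gamma},\qquad\kappa(r)=\frac{\operatorname{sech}^2\vartheta}{Z}\le\frac1\Gamma .$$
We have $|d\log\kappa/d\vartheta|\le4$. Equation (5) also gives $|r|\le2\Lambda\Gamma+g\cosh2\vartheta\le2\Lambda Z$. Hence
$$|(\log\kappa)'(r)|\le4/Z\le8\Lambda/|r|.$$

Suppose first that the segment from $r$ to $r'$ avoids $(-m/2,m/2)$. Along it, $\log\kappa$ changes by at most $16\Lambda\rho/m=1$, and $\log\operatorname{sech}^2(r/m)$ changes by at most $2\rho/m\le1$. So $\varphi_t''$ changes by a factor of at most $e$.

Otherwise $|r|,|r'|\le9m/16$. Since $\operatorname{sech}^2(9/16)>2/3$, both values of $\varphi_t''$ lie in $[\frac2{3\Gamma},\frac2\Gamma]$. ∎

Averaging the $\sigma_t$ preserves the bound $|\theta|\le\Lambda$. By induction, this bound holds throughout the algorithm.

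Let $w^\star$ and $F^\star$ now refer to (3), and put $r^\star=r(w^\star)$. Define
$$P_g(x,\sigma)=h(x)+\mathbb E\max_{s=\pm1}\Big[s\,r(x)+\frac{2g}{1+s\sigma}\Big]-F^\star,\qquad Q(\sigma)=\mathbb E\big[\,|r^\star|-\sigma r^\star\big].$$
Then $P_g(x,\sigma)\ge F(x)-F^\star\ge0$ and $Q(\sigma)\ge0$.

**Lemma 2 (One stage).** *If $P_g(x,\sigma_0)+Q(\sigma_0)\le12g$, then*
$$P_{g/2}(x^+,\sigma^+)+Q(\sigma^+)\le6g\qquad\text{and}\qquad V:=\sum_{t=1}^N\|w_t-w_{t-1}\|^2\le12 .$$

*Proof. Step 1: the model.* Condition (7) with $v=w^\star$ gives
$$h(w_t)-h(w^\star)+\mathbb E\,\sigma_t(r_t-r^\star)\le\frac g2+\mathbb E\big(\psi'(r_t)-\psi'(r_{t-1})\big)(r^\star-r_t)+\mu\langle w_t-w_{t-1},w^\star-w_t\rangle .$$
Let $D$ be the Bregman divergence of $\psi$. Then
$$\big(\psi'(r_t)-\psi'(r_{t-1})\big)(r^\star-r_t)=D(r^\star,r_{t-1})-D(r^\star,r_t)-D(r_t,r_{t-1}).$$
These terms sum over $t$ to at most $D(r^\star,0)=\psi(r^\star)$. By the same identity for the squared norm, the last terms sum to at most $\frac\mu2(\|w^\star\|^2-V)\le\frac{Ng}2(1-V)$.

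Since $\log\cosh u\le|u|$, the parameters (4) give
$$\frac{\psi(r^\star)}N\le\frac{m|r^\star|}{N\Gamma}=\frac{1-\sigma_0^2}8|r^\star|\le\frac{|r^\star|-\sigma_0r^\star}4 .$$
Also $h(w^\star)+\mathbb E\,\sigma^+r^\star=F^\star-Q(\sigma^+)$. Averaging over $t$ therefore yields
$$\frac1N\sum_t\big[h(w_t)+\mathbb E\,\sigma_tr_t\big]\le F^\star-Q(\sigma^+)+\frac{Q(\sigma_0)}4+g-\frac{gV}2. \tag{9}$$

*Step 2: the multipliers.* Fix a residual and a sign $s$. For $\sigma=\tanh\theta$ we have $(s-\sigma)\sinh2\theta=2-\frac2{1+s\sigma}$. Multiplying (5) by $s-\sigma_t$ gives
$$s\,r_t+\frac{2g}{1+s\sigma_t}=\sigma_tr_t+2g+\Gamma(\theta_t-\theta_{t-1})(s-\sigma_t).$$
The function $\theta\mapsto\log(1+s\tanh\theta)$ is concave, with derivative $s-\tanh\theta$. Hence
$$\sum_t(\theta_t-\theta_{t-1})(s-\sigma_t)\le\log\frac{1+s\sigma_N}{1+s\sigma_0}\le\log\frac1\lambda,\qquad\lambda:=\frac{1+s\sigma_0}2 .$$
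We have $\lambda\log\frac1\lambda\le1-\lambda$ and $\lambda\ge(1+e^{2\Lambda})^{-1}$. It follows that
$$\log\tfrac1\lambda\le(1-\lambda)\big(1+\log\tfrac1\lambda\big)\le4\Lambda(1-\lambda).$$
As $\cosh^2\theta_0=\frac1{4\lambda(1-\lambda)}$, we get $\frac\Gamma N\log\frac1\lambda\le\frac g{4\lambda}$. Now average over $t$, and apply Jensen's inequality to $1/(1+s\sigma)$:
$$s\,r(\bar w)+\frac{2g}{1+s\sigma^+}\le\frac1N\sum_t\sigma_tr_t+2g+\frac14\cdot\frac{2g}{1+s\sigma_0}. \tag{10}$$

*Step 3: mixing.* Add $\frac14s\,r(x)$ to both sides of (10). The left side becomes at least $\frac54\big[s\,r(x^+)+\frac g{1+s\sigma^+}\big]$. Maximize over $s$, apply $\mathbb E$, and add the convexity bound $\frac54h(x^+)\le\frac1N\sum_th(w_t)+\frac14h(x)$. With (9), this gives
$$\frac54P_{g/2}(x^+,\sigma^+)+Q(\sigma^+)+\frac{gV}2\le3g+\frac{P_g(x,\sigma_0)+Q(\sigma_0)}4\le6g .$$
All terms on the left are nonnegative, so both claims follow. ∎

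**Lemma 3 (Cost of SOLVE).** *Let $\mathcal W$ have radius $B\ge1$, and let $G,L\ge1\ge\xi>0$. Suppose that on $\mathcal W$:*

- *$h$ is convex, $S$ is $C^2$, and $\Phi=S+h$ is $G$-Lipschitz;*
- *$\mu I\preceq\nabla^2S\preceq LI$;*
- *$\nabla^2S(w')\preceq3\nabla^2S(w)$ whenever $\|w-w'\|\le\rho$.*

*Put $\Xi=\log(16GLB^3/\xi^2)$. Started at $z_0$, SOLVE returns a point $w$ satisfying (7) within*
$$O\Big(\Xi\Big(1+\frac{\|w-z_0\|+\sqrt{2\xi/\mu}}{\rho}\Big)\Big)$$
*round trips.*

*Proof.* Fix $R$, and let $z_R$ minimize $\Phi$ over the points of $\mathcal W$ within distance $R$ of $z_0$. Let $w$ be the current point and $H=\nabla^2S(w)$. For $v\in\mathcal W$ with $\|v-w\|\le\rho$,
$$\tfrac16\|v-w\|_H^2\le S(v)-S(w)-\langle\nabla S(w),v-w\rangle\le\tfrac32\|v-w\|_H^2 .$$
Put $z=w+\frac\rho{2R}(z_R-w)$, which is within $\rho$ of $w$. The point $w+(z-w)/9$ is feasible for (8). So the next point $w'$ satisfies
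$$\Phi(w')-\Phi(w)\le\tfrac19\Big[\langle\nabla S(w),z-w\rangle+\tfrac16\|z-w\|_H^2+h(z)-h(w)\Big]\le\frac{\Phi(z)-\Phi(w)}9\le\frac{\rho\,(\Phi(z_R)-\Phi(w))}{18R}.$$
The error relative to $z_R$ starts at no more than $2GB$. After the prescribed number of steps it is at most $\zeta=\xi^2/(8LB^2)$.

Let $\hat w$ minimize $\Phi$ over $\mathcal W$, and suppose $R\ge\|\hat w-z_0\|$. Then $z_R=\hat w$. For the final point $w$, any $v\in\mathcal W$ and $\eta=\xi/(4LB^2)$,
$$-\zeta\le\Phi(w+\eta(v-w))-\Phi(w)\le-\eta\big[\langle\nabla S(w),w-v\rangle+h(w)-h(v)\big]+2LB^2\eta^2 .$$
This rearranges to (7). So SOLVE stops within $O(\Xi(1+\|\hat w-z_0\|/\rho))$ round trips.

Finally, any $w$ satisfying (7) has $\frac\mu2\|w-\hat w\|^2\le\Phi(w)-\Phi(\hat w)\le\xi$. The triangle inequality completes the proof. ∎

### B.2 Proof of Theorem 1

In (3), $h$ is 2-Lipschitz and $F$ is 3-Lipschitz. Initially, therefore, $P_1(0,0)\le3+2$ and $Q(0)\le2$. By Lemma 2, $P_g+Q\le12g$ holds at every stage. On termination, $F(x)-F^\star\le12g\le\delta/2$. Interpolation costs another $\delta/2$, so the output is $\varepsilon$-optimal for (1).

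It remains to count round trips. Each residual is 1-Lipschitz in $w$, so Lemma 1 gives the Hessian condition of Lemma 3. Since $m/\Gamma\le N/8$ and $2/\Gamma\le8\Lambda/g$, we may take $G=L=4+3N+8\Lambda/g$. Thus $\Xi=O(\Lambda)$.

The choice of $N$ gives
$$\rho=\frac{N^2g}{512\Lambda^2}\ge\frac1{512\sqrt N},\qquad\sqrt{2\xi/\mu}=\frac1{\sqrt N}.$$
By Lemma 2 and Cauchy–Schwarz, $\sum_t\|w_t-w_{t-1}\|\le\sqrt{12N}$. By Lemma 3, a stage costs $O(N\Lambda)=O(g^{-2/5}\Lambda^{9/5})$ round trips. Summing over the stages, all of which have $g>\delta/24$, proves the theorem. ∎

### B.3 Proof of Corollary 1

**Reduction.** Up to a constant, $\log\sum_je^{z_j}$ is the expectation of $\max_j(z_j+\gamma_j)$ over independent standard Gumbel variables $\gamma_j$. After scaling to $B=1$, the nonlinear part of each loss is thus an average of terms $\max_ju_j$, where $u_j=\langle w^j,a\rangle+b_j$.

Shift the offsets so that $\max_jb_j=0$, and raise those below $-2$ to $-2$. The raising does not change the maximum on $\mathcal W$. Then round the offsets up to a grid of spacing at most $\delta/2$ that contains $0$. This leaves finitely many terms and costs at most $\delta/2$. (The number of terms, and hence the local work, can be exponential in $C$.)

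For each term,
$$\frac2C\max_ju_j=\min_\nu\Big[\Big(\frac2C-1\Big)\nu+\frac1C\sum_ju_j+\frac1C\sum_j|u_j-\nu|\Big],$$
with a minimizer $\nu=\max_ju_j\in[-1,1]$. Multiplying $F$ by $2/C$ gives problem (3) in the variables $(w,\nu)$, with one unconstrained local $\nu$ per term. The residuals are $u_j-\nu$, and $\delta$ is replaced by $\delta'=2\delta/C$. We use the squared norm $\|w\|^2+\mathbb E\nu^2$, which is at most $2$ at an optimum.

Run RDC with $\mu=Ng/2$, $\Lambda=3\log(64/\delta')$ and trust radius $\rho/2$. At each broadcast $w$, the stragglers minimize the proximal subproblem exactly over $\nu$. We check the three lemmas in turn.

**Lemma 1 applies.** Since $|\varphi_t'|\le1+N/4$, stationarity in $\nu$ gives $|\nu-\nu_{t-1}|\le(2+N/4)/\mu$. Each stage starts from $\nu_0=0$, so $|\nu|\le5N/g$ and $|r|\le8N/g$. This is at most $g\sinh2\Lambda$, because $N\le2\Lambda/g$ and $\sinh2\Lambda\ge\Lambda e^\Lambda\ge16\Lambda/g^3$.

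**Lemma 2 applies.** Condition (7) for the reduced function, together with stationarity in $\nu$, gives (7) for the joint variables. The proof is unchanged except that $gV/2$ becomes $gV/4$, so $V\le24$. Initially the objective gap is at most $3+1+2$ and $|r^\star|\le4$. Hence $P_1+Q\le6+2+4=12$.

**Lemma 3 applies.** By implicit differentiation, the minimizing $\nu$ is 1-Lipschitz in $w$. So the residuals are 2-Lipschitz. The reduced Hessian has the quadratic form
$$v\mapsto\mu\|v\|^2+\mathbb E\min_{\nu'}\Big[\frac1C\sum_j\varphi_t''(u_j-\nu)\big(\langle v^j,a\rangle-\nu'\big)^2+\mu\nu'^2\Big].$$
By Lemma 1, it changes by a factor of at most 3 over distance $\rho/2$. The part of $h$ that depends on $w$ is 3-Lipschitz, so the same $G$ and $L$ work.

The count of Section B.2, with $\delta'$ in place of $\delta$, finishes the proof. ∎

### B.4 Proof of Theorem 2

We do not rescale here. Write $\log(1+e^{-u})=\log2-u/2+f(u/2)$ with $f=\log\cosh$, and move the linear terms into $h$. Then $F=h+\mathbb Ef(r)$ up to a constant, where $r(w)=\langle a,w\rangle/2$.

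Start from $x=0$ and $g=2B$, and halve $g$ until $g\le\varepsilon$. Suppose a stage begins with $F(x)-F^\star\le g$. Set
$$N=\lceil B^{2/3}\rceil,\quad\Gamma=\rho=N/4,\quad\mu=\frac{Ng}{4B^2},\quad\xi=\varepsilon/8,\quad\theta_0=r(x),\quad\psi=0 .$$
Run the stage as before, with (5) replaced by $\Gamma(\theta-\theta_{t-1})+\theta=r$. Since $\sigma_t=f'(\theta_t)$, convexity gives
$$\sigma_t(r_t-r^\star)\ge f(\theta_t)-f(r^\star)+\Gamma\big(f(\theta_t)-f(\theta_{t-1})\big).$$
Summing the update rule gives $\frac1N\sum_t\theta_t+\frac14\theta_N=\frac54r(x^+)$. By Jensen's inequality,
$$\frac1N\sum_t\sigma_t(r_t-r^\star)\ge\frac54f(r(x^+))-\frac14f(r(x))-f(r^\star).$$
Telescoping (7) as in Step 1 of Lemma 2 now yields
$$\frac54\big(F(x^+)-F^\star\big)+\frac{gV}{8B^2}\le\frac{F(x)-F^\star}4+\frac g8+\frac g8\le\frac g2 .$$
So the error bound halves, and $V\le4B^2$.

We have $|(\log\varphi_t'')'|\le2/(\Gamma+1)$, and $r$ is $\frac12$-Lipschitz. Lemma 3 therefore applies with $G=L=N+2$. Also $\sqrt{2\xi/\mu}\le B/\sqrt N$. A stage thus costs $O(\Xi(N+B\sqrt N/\rho))=O(B^{2/3}\log(B/\varepsilon))$ round trips. There are $O(\log(B/\varepsilon))$ stages. ∎

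## C Lower Bound

Notation in this section is local, and $\ell(u)=\log(1+e^{-u})$.

### C.1 The Data Set

Set
$$K=4(T+1),\quad c=\lceil2\log\tfrac1\varepsilon\rceil,\quad b=\frac{Kc}2,\quad q=\frac{250\varepsilon}b,\quad H=\max\{b,\,500\varepsilon K^2\},$$
$$R=2H,\qquad\beta=\frac{2Kqb^2}H,\qquad s^2=4qb^2+\frac{\beta^2}K .$$
Then $q\le1/K$ and $\beta=250\varepsilon K^2c/H\le c/2$. From $H^2\ge500\varepsilon K^2b=250\varepsilon K^3c$ we get $s^2\le750\varepsilon Kc$, and hence $R^2/s^2\ge K^2$. The hypothesis of part (a), with $K\le8T$ and $c\le3\log\frac1\varepsilon$, gives
$$R\sqrt K=\max\{cK^{3/2},\,1000\varepsilon K^{5/2}\}\le B. \tag{11}$$

Let $J=\lceil R^2/(Ks^2)\rceil$ and $d=K+3KJ+K^2$, so that $d\le5R^2/s^2$. The instance is determined by an orthonormal basis of $\mathbb R^d$. The basis consists of *chain* directions $v_0,\dots,v_{K-1}$, $3KJ$ *padding* directions and $K^2$ *spare* directions. Put $v_K=0$.

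For $j=0,\dots,K-1$, group $j$ has three base vectors.

| Type | Base vector $u$ | Weight |
|---|---|---|
| link | $cv_0+b(v_{j+1}-v_j)$ | $q$ |
| mask | $cv_0+H(v_j+v_{j+1})$ | $qb^2/H^2$ |
| anchor | $cv_0-\beta v_j$ | $1/K$ |

Each base vector has norm at most $R$ and weight at most $1/K$. Give it $J$ padding directions of its own. Split its weight equally among the $2J$ vectors $u\pm\sqrt{R^2-\|u\|^2}\,e$, where $e$ runs over those directions. The second moment along $e$ is then at most $R^2/(KJ)\le s^2$.

For every padding or spare direction $e$, add two *fillers* $cv_0\pm\sqrt{R^2-c^2}\,e$. Give them equal weights, chosen so that the second moment along $e$ becomes exactly $s^2$. Each pair weighs at most $2s^2/R^2$.

The total weight is at most $3+10=13$. Divide the weights by their total to obtain the $p_i$. Divide the vectors by $R$ to obtain unit-norm features $a_i$.

**The moments reveal only $v_0$.** Write a base vector as $u=cv_0+y$, and use the unnormalized weights. For $j\ge1$, the weighted sum of the $y$ has $v_j$-component
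$$(qb-qb)+2qb^2/H-\beta/K=0 .$$
In the weighted sum of the $yy^\top$, the off-diagonal terms of link $j$ and mask $j$ cancel. The diagonal entry at $v_j$ equals $s^2$ for $j\ge1$. Padding and fillers are symmetric in sign. Therefore
$$\sum_ip_ia_i=\alpha_1v_0,\qquad\sum_ip_ia_ia_i^\top=\alpha_2v_0v_0^\top+\alpha_3I, \tag{12}$$
with scalars $\alpha_1,\alpha_2,\alpha_3$ that do not depend on the basis.

**A good model exists.** Let $w^\circ=R\sum_{j<K}(1-j/K)v_j$. By (11), $\|w^\circ\|\le B$. Every link has margin $c-b/K=c/2$, and every other sample has margin at least $c/2$. So $F^\star\le e^{-c/2}\le\varepsilon$.

**A model that misses the end of the chain is bad.** Let $\hat w=Rz$ be orthogonal to $v_j$ for all $j\ge K/4$, and put $z_0=\langle z,v_0\rangle$. By Jensen's inequality, the padded copies of a base vector $u$ have average loss at least $\ell(\langle u,z\rangle)$.

If $z_0\le1/4$, the anchors with $j\ge K/4$ have margin at most $c/4$. Hence
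$$F(\hat w)\ge\frac1{13}\cdot\frac34\cdot\frac{e^{-c/4}}2\ge\frac{\sqrt\varepsilon}{45}>2\varepsilon .$$
If $z_0>1/4$, the margins of the first $K/4$ links sum to $(Kc/4-b)z_0\le-b/8$. Since $\ell(u)\ge-u$,
$$F(\hat w)\ge\frac{qb}{8\cdot13}>2\varepsilon .$$
In both cases $F(\hat w)-F^\star>\varepsilon$.

### C.2 Proof of Theorem 3

We assign the basis vectors while the protocol runs. After $j$ round trips, the assigned vectors span a subspace $U_j$, and the following invariant holds.

- The assigned vectors are $v_0,\dots,v_j$, the padding directions of groups $0,\dots,j-1$, and some spare directions.
- All vectors broadcast so far lie in $U_j$.
- All matrices returned so far have the form $\gamma I+M_0$, where $M_0$ maps $U_j$ into itself and vanishes on $U_j^\perp$.

Matrices of the last form are closed under linear combinations, products and inverses. Initially $U_0=\operatorname{span}(v_0)$.

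In round trip $j+1$, first assign spare directions so that the enlarged span $U'$ contains the new broadcast vectors. Then choose $v_{j+1}$ and the padding directions of group $j$ orthogonal to $U'$. This defines $U_{j+1}$.

Call a sample *exposed* if it belongs to one of the groups $0,\dots,j$, or is a filler on an assigned direction. Exposed samples are fully determined and lie in $U_{j+1}$.

Every other sample has norm one, and its projection onto $U'$ is $(c/R)v_0$. So all unexposed samples have the same inner products with the broadcast vectors, and the same admissible quadratic forms. A weight function therefore gives them one common value $\omega_*$, and
$$\sum_ip_i\omega_ia_ia_i^\top=\omega_*\sum_ip_ia_ia_i^\top+\sum_{i\text{ exposed}}p_i(\omega_i-\omega_*)a_ia_i^\top .$$
By (12), this matrix does not depend on the unassigned basis vectors, and it has the form required by the invariant. The same decomposition determines the scalar and vector replies.

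After $T$ round trips, assign one more spare direction, if needed, so that the output $\hat w$ lies in the assigned span. At most $T^2+1\le K^2$ spare directions have been used. Complete the basis arbitrarily.

The protocol is deterministic, so on this fixed instance it produces the same transcript. Its output is orthogonal to $v_j$ for all $j\ge T+1=K/4$. Section C.1 now gives part (a).

For part (b), delete the masks and fillers, and set $\beta=0$, $H=b$ and $J=1$. The mean is still a multiple of $v_0$, and the vector and scalar replies need nothing more. Both loss estimates are unchanged. Condition (11) becomes $cK^{3/2}\le B$, which holds by hypothesis. ∎

### C.3 Proof of Corollary 2

The upper bounds are Theorems 1 and 2, and the logistic lower bound is Theorem 3(a).

For the Lipschitz class, put $\eta=10^4\varepsilon$ and use the convex 1-Lipschitz loss $\eta\,\ell(u/\eta)$. Rescaling turns this problem into logistic regression with radius $B/\eta$ and accuracy $10^{-4}$. When $B/\varepsilon$ exceeds an absolute constant, Theorem 3 gives $\Omega((B/\varepsilon)^{2/5})$ for second-order protocols and $\Omega((B/\varepsilon)^{2/3})$ for first-order protocols. ∎
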